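# Energy gain in the Hooke and Jeeves pattern move and the need for a sinking lid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robertson, Price and Reale allow the Hooke and Jeeves algorithm to take uphill steps. They regard its iterates as a ball rolling in a conservative field, and stop the ball with a sinking lid on the function values. We show that without the lid the ball can gain energy indefinitely. Take the $\ell_p$ norm on the plane, $p\ne2$, and rotate the grid by any angle that is not a multiple of $45^\circ$. For an open set of starting points and all small mesh sizes $h$, the $k$th iterate has norm at least a constant times $hk^2$. For $n\ge3$, a norm on $\mathbb R^n$ has bounded undamped iterates on every grid, oblique grids included, if and only if it is Euclidean. For $n=2$ the norms with this property are the smooth Radon norms. Two weaker forms of damping also fail, from suitable starting points, on the $\ell_1$ norm with a grid rotated by slightly less than $45^\circ$. A slowly sinking lid leaves the function values above a fixed fraction of its height until that height is of order $h$. Multiplying the velocity by a factor $\theta$ just below one leaves an error of at least a constant times $h/(1-\theta)^2$.

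**keywords:** direct search, Hooke and Jeeves, uphill steps, sinking lid, Birkhoff orthogonality, counterexample.

## 1 Introduction

Consider the problem of minimizing a convex function $f$ on $\mathbb R^n$ using only its values. The algorithm of Hooke and Jeeves [7] works on a grid of mesh size $h$ and is built on the pattern move

$$x_{k+1}=x_k+v_k+E_k,\qquad v_{k+1}=v_k+E_k,\qquad v_0=\mathbf 0, \tag{1}$$

where $E_k$ is found by trying one step along each grid axis from $x_k+v_k$. The classical algorithm discards any move which fails to reduce $f$.

Robertson, Price and Reale [14] accept uphill moves. Drawing on [13] and on Snyman's method [15], they interpret (1) as an approximation to the conservative system $\ddot x=-\nabla f(x)$. Such a ball need never stop, so they impose a decreasing upper bound $\mathcal U_k$ on $f$, called the sinking lid.

This picture suggests that much less damping would suffice. A conservative ball released from rest never rises above its initial level, and any friction drains its energy. In this paper we test that suggestion on norms. We call (1), with every move accepted, the *free iteration*. Running it on a grid whose axes are the columns of $M$ is the same as running it on the canonical grid with the objective $f(Mx)$, so the canonical grid is used throughout.

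**Definition 1. (Stable norm).** *A norm $N$ on $\mathbb R^n$ is stable if the free iterates for $f(x)=N(Mx)$ are bounded for every invertible matrix $M$, every $h>0$ and every $x_0$.*

Stability thus means that no lid is needed to keep the iterates bounded when $N$ measures the residual of a nonsingular linear system. The main results are as follows.

* For $n\ge3$ the stable norms are exactly the Euclidean norms, meaning those given by an inner product. For $n=2$ they are exactly the Radon norms that are differentiable away from the origin (Theorem 11).
* Instability occurs on the orthogonal grids of [14]. For the planar $\ell_p$ norm, $p\neq2$, every rotation that is not a multiple of $45^\circ$ gives iterates that grow like $hk^2$, for small $h$ and an open set of starting points. This is the fastest growth (1) permits. The same happens for strongly convex functions with condition number arbitrarily close to one (Theorem 10).
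* For the planar $\ell_1$ norm, a rotation slightly below $45^\circ$ and a suitable starting point, a lid that sinks by at most $\delta\sqrt{h\,\mathcal U_k}$ per iteration leaves $f(x_k)\ge\mathcal U_k/20$ for as long as $h\le\delta\,\mathcal U_k$. Here $\delta>0$ is an absolute constant (Theorem 12).
* For the same functions, friction with a factor $\theta$ just below one leaves an error of at least a constant times $h/(1-\theta)^2$, from a suitable starting point (Theorem 14).

The particular lid rule analysed in [14] sinks quickly, and the convergence results for that rule are not contradicted. Our examples limit how far it can be relaxed.

Convergence theory for the classical algorithm [16] relies on descent, and non-monotone direct search methods [5, 14] retain an acceptance test. We know of no earlier stability analysis of the free iteration.

The closest counterexamples concern gradient methods. The heavy ball method can cycle on strongly convex functions [6, 10]. This is caused by the discretization, since its differential equation dissipates energy, whereas our examples persist as $h\to0$. Sign descent can fail on nonsmooth convex functions because the sign vectors are confined to a line [9]; see [12] for related failures with momentum. The short example for non-differentiable norms in Theorem 11 uses that geometry. Our main examples do not, and strict descent solves them to accuracy $O(h)$.

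When the sign is taken *after* the momentum has been accumulated there is a Lyapunov function [3], but (1) performs these operations in the opposite order. The conserved quantities used below have an anisotropic or indefinite kinetic term, as in the Hamiltonian curl forces of Berry and Shukla [1].

Section 2 describes the exploratory phase and Section 3 treats quadratic functions. Section 4 studies the motion obtained as $h\to0$. Divergence and the classification of stable norms are proved in Section 5. Sections 6 and 7 deal with the lid and with friction, and Section 8 concludes.

## 2 The Iteration

The coordinates of $x$ are written $\xi_1,\dots,\xi_n$. The symbol $\|\cdot\|$ denotes the maximum norm, and $[\cdot]_+=\max\{\cdot,0\}$.

### 2.1 Exploratory Phase

Start with $z=x_k+v_k$. For $i=1,\dots,n$ in turn, replace $z$ by $z+he_i$ or $z-he_i$ if this strictly reduces $f$. The total displacement is $E_k\in\{-h,0,h\}^n$. As $f$ is convex, at most one of the two trials can succeed, so their order is irrelevant.

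Let $z_{k,i}$ be the point from which coordinate $i$ is explored. It is within $h$ of both $x_k+v_k$ and $x_k+v_k+E_k$. Convexity gives

$$f(z_{k,i}-se_i)<f(z_{k,i})\ \text{ and }\ |s|\ge h\quad\Longrightarrow\quad E_{k,i}=-h\operatorname{sign}s. \tag{2}$$

The free iterates satisfy

$$\|v_k\|\le hk,\qquad \|x_k-x_0\|\le \tfrac12hk(k+1),\qquad \|z_{k,i}-x_0\|\le h(k^2+2). \tag{3}$$

They are unchanged when $f$ is composed with a strictly increasing function.

### 2.2 Twisted Norms

**Definition 2. (Twist).** *A norm $g$ on $\mathbb R^2$ has twist $\varepsilon>0$ if $t=\varepsilon$ is the only minimizer of $g(t,1)$ and $t=-\varepsilon$ is the only minimizer of $g(1,t)$.*

Necessarily $\varepsilon<1$, because

$$g(\varepsilon,1)=\varepsilon g(1,1/\varepsilon)>\varepsilon g(1,-\varepsilon)=\varepsilon^2g(-1/\varepsilon,1)>\varepsilon^2g(\varepsilon,1).$$

For $0<\varepsilon\le1$ define $u=(u_1,u_2)$ by

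$$u_1(x)=\xi_1-\varepsilon\xi_2,\qquad u_2(x)=\varepsilon\xi_1+\xi_2 .$$

If $g$ has twist $\varepsilon$, then by homogeneity its only minimizer on the line $x+\mathbb Re_i$ is $x-u_i(x)e_i$. The basic example is

$$f_\varepsilon(x)=|u_1(x)|+|u_2(x)|, \tag{4}$$

which is a multiple of the $\ell_1$ norm rotated through the angle $\arctan\varepsilon$. For $\varepsilon<1$ it has twist $\varepsilon$, and (2) shows that $f_\varepsilon<2h$ wherever an exploratory phase makes no move. Thus $f_\varepsilon$ has no grid local minimizers far from the solution.

## 3 Quadratic Functions

For $f(x)=\frac12x^\top Ax$ the appropriate energy turns out to be $\frac1{2h}v^\top Av+\|\nabla f(x)\|_1$. We show that it decreases on average while it is large. The proof is an induction on the dimension, for which a constant external force $q$ must be allowed.

**Definition 3. (Relay sequence).** *Let $A$ be a symmetric positive definite $n\times n$ matrix, let $q\in\mathbb R^n$ and let $C\ge0$. A relay sequence for $(A,q,C)$ consists of $y_k,w_k\in\mathbb R^n$ and $a_k\in\{-1,0,1\}^n$, $k\geq 0$, such that*

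$$w_{k+1}=w_k+A(a_k+q),\qquad y_{k+1}=y_k+w_{k+1},$$

*and $a_{k,i}=-\operatorname{sign}y_{k+1,i}$ whenever $|y_{k+1,i}|>C$. Its energy is*

$$G_k=\tfrac12w_k^\top A^{-1}w_k+\|y_k\|_1-q^\top y_k .$$

Substituting $w_k=w_{k+1}-A(a_k+q)$ gives

$$G_{k+1}-G_k=\sum_{i=1}^nd_{k,i}-\tfrac12(a_k+q)^\top A(a_k+q), \tag{5}$$

where

$$d_{k,i}=\big(|y_{k+1,i}|+a_{k,i}y_{k+1,i}\big)-\big(|y_{k,i}|+a_{k,i}y_{k,i}\big).$$

The first bracket is at most $2C$ and the second is non-negative. Hence $G_{k+1}-G_k\le2nC$.

**Proposition 4.** *Let $\lambda$ be the least eigenvalue of $A$. Suppose that $\alpha>0$, or that $q=\mathbf 0$ and $\alpha>-\lambda/2$. There is a constant $C'$, depending only on $A,q,C$ and $\alpha$, such that every relay sequence satisfies*

$$G_k\le\max\{G_0+\alpha k,\ [\alpha]_+k\}+C'\quad\text{for all }k.$$

*In particular, $\limsup_k G_k/k\le0$ for every $q$.*

**Proof.** Assume the result in all smaller dimensions. We first show that there are $R$ and $T$ such that every relay sequence satisfies

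$$\|y_0\|+\|w_0\|\ge R\quad\Longrightarrow\quad G_t\le G_0+\alpha t\ \text{ for some }1\le t\le T. \tag{6}$$

Suppose not. For each $m$ there is then a relay sequence with $\|y^m_0\|+\|w^m_0\|\ge m$ and $G^m_t-G^m_0>\alpha t$ for $1\le t\le m$. Pass to a diagonal subsequence along which each $a^m_k$ is eventually equal to some $a_k$, and each $y^m_{k,i}$ and $w^m_{k,i}$ has a limit $y_{k,i}$ or $w_{k,i}$ in $[-\infty,\infty]$.

Let $F$ be the set of $i$ for which $y_{0,i}$ and $w_{0,i}$ are both finite. All limits with $i\in F$ are finite, and the complement $S$ of $F$ is not empty.

For $i\in S$, the sequence $y_{k,i}$ is eventually always $+\infty$ or eventually always $-\infty$. This is clear if $w_{0,i}$ is finite. If $w_{0,i}=+\infty$, then every $w_{k,i}$ is $+\infty$, so any $y_{k,i}>-\infty$ is followed only by the value $+\infty$. The case $w_{0,i}=-\infty$ is symmetric.

Consequently there are $k_0$ and $e\in\{-1,1\}^S$ with the following property. For each $k\ge k_0$ we have $a_{k,S}=e$, and $d^m_{k,i}=0$ for all $i\in S$ once $m$ is large. Put

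$$\tilde q=q_F+A_{FF}^{-1}A_{FS}(e+q_S),\qquad \sigma=\min\{p^\top Ap:\ p_S=e+q_S\}.$$

For $k\ge k_0$ we have $(A(a_k+q))_F=A_{FF}(a_{k,F}+\tilde q)$, and completing the square gives

$$(a_k+q)^\top A(a_k+q)=(a_{k,F}+\tilde q)^\top A_{FF}(a_{k,F}+\tilde q)+\sigma .$$

So the limiting $F$-components, for $k\ge k_0$, form a relay sequence for $(A_{FF},\tilde q,C)$. Let $\tilde G_k$ be its energy, with $\tilde G_k=0$ if $F$ is empty. Summing (5) and letting $m\to\infty$ yields, for every $t>k_0$,

$$\alpha t\le2nCk_0+\tilde G_t-\tilde G_{k_0}-\tfrac12\sigma(t-k_0).$$

The induction hypothesis gives $\limsup\tilde G_t/t\le0$, and so $\alpha\le-\sigma/2$. However, $\sigma\ge0$ always, and $\sigma\ge\lambda$ when $q=\mathbf 0$. This contradiction proves (6).

Now divide any relay sequence into consecutive blocks. A block starting at an index with $\|y_k\|+\|w_k\|\ge R$ has the length $t$ supplied by (6). Any other block has length one. Let $G^*$ bound the energy on the set $\|y\|+\|w\|\le R$. By induction over the blocks,

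$$G_k\le\max\{G_0+\alpha k,\ [\alpha]_+k+G^*+2nC\}$$

whenever $k$ starts a block. Blocks have length at most $T$, and each step adds at most $2nC$ to the energy. The result follows. □

**Theorem 5.** *Let $A$ be symmetric positive definite with least eigenvalue $\lambda$. Let $f$ be convex, and suppose that for each $i$ its only minimizer on any line parallel to $e_i$ is the point where $(Ax)_i=0$. This holds for $f(x)=\frac12x^\top Ax$. Then the free iterates satisfy*

$$\|Ax_k\|_1\le\big[\|Ax_0\|_1-\lambda hk/4\big]_++C_Ah,$$

*where $C_A$ depends only on $A$.*

**Proof.** Put $y_k=Ax_k/h$, $w_k=Av_k/h$, $a_k=E_k/h$ and $C=2\max_i\sum_j|A_{ij}|$. If $|y_{k+1,i}|>C$, then $s=(Az_{k,i})_i/A_{ii}$ has the sign of $y_{k+1,i}$, and $|s|>h$. By (2) we have a relay sequence for $(A,\mathbf 0,C)$. Apply Proposition 4 with $\alpha=-\lambda/4$. □

## 4 The Limiting Motion

For a twisted norm and small $h$, the exploratory phase acts as the force $-\operatorname{sign}u(x)$. In this section $0<\varepsilon\le1$ is fixed.

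### 4.1 Approximate Trajectories

The next definition includes a friction coefficient $\gamma\ge0$, which is zero except in Section 7.

**Definition 6. ($\delta$-curve).** *A $\delta$-curve is a $C^1$ curve $X$ in $\mathbb R^2$, with Lipschitz derivative, such that almost everywhere*

$$\|\ddot X+\gamma\dot X\|\le1,\qquad \ddot X_i+\gamma\dot X_i=-\operatorname{sign}u_i(X)\ \text{ if }|u_i(X)|>\delta\quad(i=1,2).$$

*Its state is $(X,\dot X)$. A $0$-curve is transversal if $u_i(\dot X)\ne0$ whenever $u_i(X)=0$.*

Let $Q(\xi_1,\xi_2)=(-\xi_2,\xi_1)$. Since $u(Qx)=Qu(x)$, the quarter turn $Q$ maps $\delta$-curves to $\delta$-curves. Let $\Pi$ be the hyperplane of states with $u_1(X)=0$.

**Proposition 7.**

*(a) Let $X$ be a transversal $0$-curve on $[0,S]$. If $X^m$ are $\delta_m$-curves on $[0,S]$, with $\delta_m\to0$ and initial states tending to that of $X$, then $X^m\to X$ in $C^1$.*

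*(b) Let $K$ be a compact set of states, and let $O$ be relatively open in $\Pi$. Suppose that from each state in $K$ a transversal $0$-curve reaches $O$ at a positive time without meeting the origin. Then there are $\delta,\kappa,S>0$ such that every $\delta$-curve on $[0,S]$ starting within $\delta$ of $K$ reaches $O$ at some time $t\in[\kappa,S]$, with $\|X\|\ge\kappa$ on $[0,t]$.*

**Proof.** For part (a), the second derivatives of the $X^m$ are uniformly bounded. By the Arzelà–Ascoli theorem it suffices to show that every subsequential $C^1$ limit $Y$ equals $X$. On a compact interval where $u_i(Y)\neq0$, the $i$th force on $X^m$ is $-\operatorname{sign}u_i(Y)$ for all large $m$ in the subsequence. So $Y$ is a $0$-curve.

Let $t_0$ be the last time up to which the states of $X$ and $Y$ agree, and suppose $t_0<S$. For each $i$, either $u_i(X(t_0))$ or $u_i(\dot X(t_0))$ is non-zero. Hence $u_i(X)$ and $u_i(Y)$ have the same constant non-zero sign just after $t_0$. The two curves solve the same linear differential equation there, which contradicts the choice of $t_0$.

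If (b) fails, take counterexamples $X^m$ with $\delta=\kappa=1/m$ and $S=m$. We may assume that their initial states converge to a state in $K$. Let $X$ be the given curve from that state, reaching $O$ at time $t_*>0$. By transversality $X$ extends a little beyond $t_*$ as a transversal $0$-curve, and $u_1(X)$ changes sign at $t_*$.

By part (a), $u_1(X^m)$ vanishes at times $t_m\to t_*$. For large $m$ the state of $X^m$ at $t_m$ lies in $O$, and $X^m$ is bounded away from the origin on $[0,t_m]$, uniformly in $m$. This is a contradiction. □

### 4.2 The Spiral

**Proposition 8.** *Let $\gamma=0$. There are $\bar x\in\mathbb R^2$ and $\eta,\kappa_1>0$, depending only on $\varepsilon$, with the following property. Suppose that $\|X(0)-\bar x\|\le\eta$, that $\dot X(0)=\mathbf 0$, and that $X$ is an $\eta(1+t^2)$-curve on $[0,t]$ for every $t>0$. Then $\|X(t)\|\ge\kappa_1(1+t^2)$ for all $t\ge0$.*

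**Proof.** *One quarter turn.* Put $\rho(a,b)=2ab+\varepsilon(b^2-a^2)$. Let $\mathbf s(a,b,J)$ be the state with

$$u(X)=(0,\ \rho(a,b)+J),\qquad \dot X=(a+b,\ a-b).$$

The numbers $a,b,J$ are coordinates on $\Pi$. Let $a\ge0$ and $b>0$. Under the acceleration $(-1,-1)$, which applies while $u_1,u_2>0$, this state evolves as

$$\begin{aligned}u_1&=t\big[(1-\varepsilon)a+(1+\varepsilon)b\big]-\tfrac12(1-\varepsilon)t^2,\\ u_2&=\rho(a,b)+J+t\big[(1+\varepsilon)a-(1-\varepsilon)b\big]-\tfrac12(1+\varepsilon)t^2.\end{aligned}$$

Write $t=a+c$. Then $Q\dot X=(b+c,\,b-c)$ and $u_1-u_2=\rho(b,c)-J$. Moreover $u_2=0$ exactly when

$$(1+\varepsilon)c^2+2(1-\varepsilon)bc=(1-\varepsilon)a^2+2(1+\varepsilon)ab+2\varepsilon b^2+2J. \tag{7}$$

Suppose that

$$\rho(a,b)+J>0,\qquad \text{(7) has a root }c>0,\qquad \rho(b,c)-J>0. \tag{8}$$

Both $u_i$ are concave in $t$, so they are positive on $(0,a+c)$ and their zeros at the endpoints are simple. We therefore have a transversal $0$-curve which avoids the origin and runs from $\mathbf s(a,b,J)$ to $Q^{-1}\mathbf s(b,c,-J)$.

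*Growth when $J=0$.* In this case (7) has a unique positive root $c$. We claim that

$$\tfrac23\varepsilon b\le c\le a+b,\qquad c\ge(1+\varepsilon/2)\min\{a,b\}. \tag{9}$$

If $c\le b$, then (7) gives $2\varepsilon b^2\le3bc$, which proves the first bound. The right side of (7) is at most $(1+\varepsilon)(a+b)^2$, which proves the second.

For the third, put $m=\min\{a,b\}$ and $\Lambda=1+\varepsilon/2$, and suppose $c<\Lambda m$. The right side of (7) minus the left side is then at least

$$m^2\big[1-\varepsilon-(1+\varepsilon)\Lambda^2\big]+bm\big[2+4\varepsilon-2(1-\varepsilon)\Lambda\big].$$

The first bracket is negative and $m\le b$. So this expression is at least $bm(2\varepsilon-\varepsilon^2/4-\varepsilon^3/4)>0$, a contradiction. This proves (9).

The first bound in (9) gives $\rho(b,c)\ge\varepsilon b^2/3>0$. Thus, if $\rho(a,b)>0$, the quarter turn can be repeated indefinitely. It produces a sequence $c_0=a,\ c_1=b,\ c_2,\dots$ with

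$$\min\{c_{j+2},c_{j+3}\}\ge\Lambda\min\{c_j,c_{j+1}\}\quad(j\ge0),\qquad \frac{2\varepsilon}3\le\frac{c_{j+1}}{c_j}\le\frac5{2\varepsilon}\quad(j\ge2). \tag{10}$$

*An expanding set.* For $J_0>0$ define

$$\begin{aligned}K_0&=\{\mathbf s(1,b,J):\ 3\varepsilon/5\le b\le3/\varepsilon,\ |J|\le J_0\},\\ O&=\{\mathbf s(\sigma,\sigma b,\sigma^2J):\ \sigma>2,\ 3\varepsilon/5<b<3/\varepsilon,\ |J|<J_0\}.\end{aligned}$$

Note that $\rho(1,b)\ge\varepsilon/5$ on $K_0$. Choose a multiple $\ell$ of four with $\Lambda^{\ell/2}\cdot3\varepsilon/5>2$.

From a state of $K_0$ with $J=0$, conditions (8) hold for $\ell$ quarter turns, and (10) gives $c_\ell>2$ and $3\varepsilon/5<c_{\ell+1}/c_\ell<3/\varepsilon$. These finitely many strict conditions hold on all of $K_0$ when $J_0$ is small, by continuity and compactness. Fix such a $J_0$. The state after $\ell$ quarter turns is $\mathbf s(c_\ell,c_{\ell+1},J)$, which lies in $O$ because $|J|/c_\ell^2<J_0$.

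*The start from rest.* Put $L=5/\varepsilon^2$ and define $\bar x$ by $u_1(\bar x)=u_2(\bar x)=(1+\varepsilon)L^2/2$. The curve released from rest at $\bar x$ reaches $Q^{-1}\mathbf s(0,L,0)$ transversally at time $L$. Three further quarter turns lead to $\mathbf s(c_3,c_4,0)$, where $c_3\ge(2\varepsilon/3)^2L>2$. This state lies in $O$ by (10).

Proposition 7(b) therefore applies to $K=K_0\cup\{(\bar x,\mathbf 0)\}$ and supplies $\delta,\kappa,S$. Set $\eta=\delta/(1+4S^2)$.

*Iteration.* We construct scales $\sigma_j\ge1$ and times $T_j\le S\sigma_j$ such that

$$Y_j(s)=\sigma_j^{-2}X(T_j+\sigma_js)$$

starts within $\delta$ of $K$. Begin with $\sigma_0=1$ and $T_0=0$.

Given $\sigma_j$ and $T_j$, the curve $Y_j$ is a $\delta$-curve on $[0,S]$, because $\eta(1+4S^2\sigma_j^2)/\sigma_j^2\le\delta$. It therefore reaches a state $\mathbf s(\sigma,\sigma b,\sigma^2J)\in O$ at a time $s_j\in[\kappa,S]$, with $\|Y_j\|\ge\kappa$ until then. Put $\sigma_{j+1}=\sigma\sigma_j$ and $T_{j+1}=T_j+\sigma_js_j$. Then $Y_{j+1}$ starts in $K_0$, and $T_{j+1}\le2S\sigma_j\le S\sigma_{j+1}$.

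The times $T_j$ tend to infinity. For $T_j\le t\le T_{j+1}$ we have $t\le 2S\sigma_j$, and hence

$$\|X(t)\|\ge\kappa\sigma_j^2\ge\frac{\kappa(1+t^2)}{1+4S^2}.\qquad\square$$

## 5 Divergence

To pass from iterates to curves, let $h\le1$ and consider only the first two coordinates. The *interpolant* of the free iterates is the $C^1$ curve with $X(0)=x_0$, $\dot X(0)=\mathbf 0$, and $\ddot X=E_k/h$ for $k\sqrt h<t<(k+1)\sqrt h$. By induction,

$$\dot X(k\sqrt h)=v_k/\sqrt h,\qquad X(k\sqrt h)=x_k-v_k/2 .$$

If $z$ is $x_k$ or one of the $z_{k,i}$, then (3) gives

$$\|X(t)-z\|\le\tfrac32(k+1)h\le3\sqrt h\,(1+t^2)\quad\text{for }k\sqrt h\le t\le(k+1)\sqrt h. \tag{11}$$

**Proposition 9.** *Let $g$ have twist $\varepsilon$, and let $\bar x$ be as in Proposition 8. There are $\zeta,\kappa>0$ with the following property. Let $n\ge 2$, and let $f$ be a convex function on $\mathbb R^n$ with*

$$|f(x)-g(\xi_1,\xi_2)|\le\zeta(1+\|x\|)\quad\text{for all }x.$$

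*If $h\le\zeta$ and $\|x_0-(\bar x,\mathbf 0)\|\le\zeta$, then the free iterates satisfy*

$$\|x_k\|\ge\kappa(1+hk^2)\quad\text{for all }k. \tag{12}$$

**Proof.** Take $\eta$ and $\kappa_1$ from Proposition 8. Let $\Gamma=\|\bar x\|+3$ and $\zeta\le\min\{1,\eta\}$. By compactness there is $\mu>0$ such that

$$g(x)-g(x-u_i(x)e_i)\ge\mu\quad\text{whenever }x\in\mathbb R^2,\ \|x\|\le\Gamma,\ |u_i(x)|\ge\eta/2 .$$

Let $k\sqrt h<t<(k+1)\sqrt h$ and $W=1+t^2$, and suppose $|u_i(X(t))|>\eta W$. Put $z=z_{k,i}$. By (3), $\|z\|\le\Gamma W$. If $\zeta$ is small, then (11) shows that $u_i(z)$ has the sign of $u_i(X(t))$ and that $|u_i(z)|\ge\eta W/2\ge h$.

The point $z'=z-u_i(z)e_i$ satisfies $\|z'\|\le\|z\|$. By homogeneity of $g$,

$$f(z)-f(z')\ge\mu W-2\zeta(1+\Gamma)W>0$$

for small $\zeta$. Now (2) gives $\ddot X_i(t)=-\operatorname{sign}u_i(X(t))$.

Thus Proposition 8 applies to the interpolant. By (11), $\|x_k\|\ge(\kappa_1-3\sqrt h)(1+hk^2)$, which gives (12) when $\zeta$ is small. □

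### 5.1 Rotated Grids

The next theorem covers the Householder grids of [14] in two dimensions.

**Theorem 10.** *Let $H$ be an orthogonal $2\times2$ matrix with first column $(\cos\phi,\sin\phi)$, where $\phi$ is not a multiple of $\pi/4$. Let $f$ be either*

*(a) $f(x)=\|Hx\|_p$, where $1\le p\le\infty$ and $p\ne2$; or*

*(b) $f(x)=\|Hx\|_2^2+\beta\|Hx\|_4^2$, where $\beta>0$.*

*Then there are $\kappa,h_0>0$ and a non-empty open set of starting points for which (12) holds whenever $h\le h_0$.*

**Proof.** The planar $\ell_\infty$ norm is a multiple of the $\ell_1$ norm rotated by $\pi/4$, so assume $p<\infty$. Let $g=f$ in case (a) and $g=\sqrt f$ in case (b). Then $g$ is a norm, it has the same iterates as $f$, and $g(Qx)=g(x)$.

The function $g(t,1)$ has a unique minimizer $\varepsilon$. For $p=1$ this is because no side of the unit ball is parallel to a grid axis, and otherwise it follows from strict convexity. Since $g(1,t)=g(-t,1)$, the unique minimizer of $g(1,t)$ is $-\varepsilon$.

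Up to sign, the derivative of $\|H(t,1)^\top\|_p^p$ at $t=0$ is

$$p\sin\phi\cos\phi\,\big(|\cos\phi|^{p-2}-|\sin\phi|^{p-2}\big).$$

This vanishes only for $p=2$, so $\varepsilon\ne0$ in both cases. Reversing the second axis changes the sign of $\varepsilon$ and merely reflects the iterates. We may therefore assume that $g$ has twist $\varepsilon>0$, and Proposition 9 applies. □

The function in (b) is $2$-strongly convex. Its gradient is $(2+O(\beta))$-Lipschitz, because $\|\cdot\|_4^2$ is homogeneous of degree two and smooth away from the origin. So its condition number tends to one as $\beta\to0$, while at $\beta=0$ Theorem 5 applies.

### 5.2 Stable Norms

A vector $x$ is *Birkhoff orthogonal* to $y$, written $x\perp y$, if $N(x+ty)\ge N(x)$ for all real $t$. We use the following classical theorem of Birkhoff, James and Day [2, 4, 8]: *in a real normed space of dimension at least three, the relation $\perp$ is symmetric if and only if the norm is given by an inner product.*

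A planar norm for which $\perp$ is symmetric is called a *Radon norm* [11]. There are non-Euclidean Radon norms that are differentiable away from the origin. One example equals $\ell_p$ on the first and third quadrants and $\ell_{p/(p-1)}$ on the other two, where $1<p<2$.

**Theorem 11.** *Let $N$ be a norm on $\mathbb R^n$, $n\ge2$.*

*(a) If $n\ge3$, then $N$ is stable if and only if it is Euclidean.*

*(b) If $n=2$, then $N$ is stable if and only if it is a Radon norm which is differentiable away from the origin.*

*(c) If $N$ is stable, then for each invertible $M$ there is a constant $C$ such that $\|x_k\|\le Ch$ for all $k\ge C\|x_0\|/h$.*

*(d) If $\perp$ is not symmetric, then there are $\kappa,h_0>0$ and a non-empty open set of pairs $(M,x_0)$ for which (12) holds whenever $h\le h_0$.*

**Proof.** *The listed norms are stable and satisfy (c).* For Euclidean norms this is Theorem 5. Let $N$ be a Radon norm which is differentiable away from the origin. The norm $f(x)=N(Mx)$ has the same two properties, and in this part of the proof $\perp$ refers to $f$.

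For $x\neq\mathbf 0$ put $b(x,y)=\nabla f(x)^\top y$. This function is continuous and odd in each argument, and it vanishes exactly when $x\perp y$. Let $B_{ij}=b(e_i,e_j)$. A point $z$ minimizes $f$ on $z+\mathbb Re_i$ if and only if $z\perp e_i$. By symmetry this is equivalent to $(Bz)_i=0$.

We have $B_{ii}=f(e_i)>0$ and $|B_{ij}|\le f(e_j)$, so $\det B\ge0$. A non-zero solution of $Bz=\mathbf 0$ would satisfy $\nabla f(z)=\mathbf 0$, which is impossible. Hence $\det B>0$.

On the half plane $\{y:b(e_1,y)>0\}$ the function $b(y,e_1)$ has no zero, and it is positive at $y=e_1$. It is therefore positive on the whole half plane. So $B_{12}$ and $B_{21}$ are both positive, both negative or both zero. Multiplying one row of $B$ by a positive number now gives a symmetric positive definite matrix $A$, and Theorem 5 applies.

*Proof of (d).* Choose $x,y$ such that $x\perp y$ holds and $y\perp x$ fails. These vectors are linearly independent. After changing the sign of $x$ if necessary, $N(y+tx)<N(y)$ for some $t>0$.

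Put $\nu_1=x+sy$ and $\nu_2=y+sx$, where $s>0$ is small. Then

$$N(\nu_2+t\nu_1)<N(\nu_2),\qquad N(\nu_1-s\nu_2)<N(\nu_1). \tag{13}$$

The first inequality holds by continuity. The second holds because $\nu_1-s\nu_2=(1-s^2)x$ and $N(x)\le N(\nu_1)$.

The unit circle of $N$ in the plane spanned by $x$ and $y$ contains segments in at most countably many directions. Perturb $\nu_1$ and $\nu_2$ within this plane to avoid those directions, keeping (13). Then $r\mapsto N(r\nu_1+\nu_2)$ has a unique minimizer $r_1>0$, and $r\mapsto N(\nu_1+r\nu_2)$ has a unique minimizer $-r_2<0$.

Multiply $\nu_2$ by $\sqrt{r_2/r_1}$. The norm $g(\xi_1,\xi_2)=N(\xi_1\nu_1+\xi_2\nu_2)$ now has twist $\sqrt{r_1r_2}$. Proposition 9 applies to $N(Mx)$ for every invertible $M$ close enough to the matrix with columns $\nu_1,\nu_2,\mathbf 0,\dots,\mathbf 0$. This proves (d), and the classical theorem then gives (a).

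*Planar norms with a corner.* To finish (b), suppose that $N$ is not differentiable at some $c\neq\mathbf 0$ in $\mathbb R^2$. The subdifferential $\partial N(c)$ is a non-degenerate segment of the line $\{p:p^\top c=N(c)\}$. Choose distinct points $p_1,p_2$ in its relative interior, and non-zero vectors $\nu_i$ with $p_i^\top\nu_i=0$.

No two of $\nu_1,\nu_2,c$ are parallel, so the $\nu_i$ can be scaled to give $c=\nu_1+\nu_2$. The function $p\mapsto p^\top\nu_i$ takes both signs on $\partial N(c)$. Hence $c$ is the only minimizer of $N$ on $c+\mathbb R\nu_i$.

By homogeneity, on each line parallel to an axis, the function $f(x)=N(\xi_1\nu_1+\xi_2\nu_2)$ is minimized only where $\xi_1=\xi_2$. With $h=1$, the free iterates from $(3,0)$ are therefore

$$(3,0),\ (2,1),\ (2,2),\ (3,3),\ (4,4),\ \dots,$$

with $v_k=(1,1)$ and $E_k=\mathbf 0$ for $k\ge3$. So $N$ is not stable. □

## 6 Sinking Lid

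We now restore the lid and allow it to be lowered by any rule. Set $\mathcal U_0=f(x_0)$. At iteration $k$ a value $\mathcal U_{k+1}\in[f(x_k),\mathcal U_k]$ is chosen. The move (1) is accepted if $f(x_k+v_k+E_k)<\mathcal U_{k+1}$. Otherwise it is rejected, and $x_{k+1}=x_k$, $v_{k+1}=\mathbf 0$. A rejection with $v_k=\mathbf 0$ ends the Hooke and Jeeves phase. This includes Steps 3(a)–(d) of [14, Figure 1].

**Theorem 12.** *There is an absolute constant $\delta>0$ with the following property. Let $f=f_\varepsilon$ with $1-\delta\le\varepsilon<1$, and let $x_0=(5,4)$. Suppose that $h\le\delta\,\mathcal U_k$ and*

$$\mathcal U_{j+1}\ge\mathcal U_j-\delta\sqrt{h\,\mathcal U_j}\quad\text{for all }j<k. \tag{14}$$

*Then the phase has not ended before iteration $k$, and $f(x_k)\ge\mathcal U_k/20$.*

**Proof.** *One flight of the limiting motion.* In this proof $u$ and all curves refer to the parameter value $1$, so that $u(x)=(\xi_1-\xi_2,\ \xi_1+\xi_2)$. Release a $0$-curve from rest at $u=(a^2,b^2)$, where $0<a<b$. Its first three arcs are as follows, with $t$ measured from the start of each arc.

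| Arc | $u(X)$ | $f_1(X)$ | Duration |
|---|---|---|---|
| 1 | $(a^2,\ b^2-t^2)$ | $a^2+b^2-t^2$ | $b$ |
| 2 | $(a^2-t^2,\ -2bt)$ | $a^2+b^2-(b-t)^2$ | $a$ |
| 3 | $(-2at,\ t^2-2bt-2ab)$ | $2ab+2(a+b)t-t^2$ | more than $2b$ |

Both switches are transversal. Suppose $a^2+b^2=1$. The curve first returns to level one on the third arc, at $t=(\sqrt b-\sqrt a)^2$, where $f_1(X)$ has derivative $4\sqrt{ab}>0$. At that point $u_1=-\psi(a)^2$, with

$$\psi(a)=\sqrt{2ab}-\sqrt2\,a,\qquad b=\sqrt{1-a^2}.$$

Let $I=[7/25,\,5/13]$. For $a\in I$ we have $2ab>1/2$, and so

$$\psi'(a)=\frac{b^2-a^2}{b\sqrt{2ab}}-\sqrt2<0 .$$

Also $\psi(7/25)=(\sqrt{336}-7\sqrt2)/25<0.34$ and $\psi(5/13)=(\sqrt{120}-5\sqrt2)/13>0.29$. Thus $\psi$ maps $I$ into its interior.

For small $\beta>0$ define the compact set

$$Z=\{x:\ u(x)=(a^2,b^2),\ a\in I,\ |a^2+b^2-1|\le\beta\}.$$

By continuity we can fix $\beta$ so that the following holds for every point of $Z$ with $f_1\le1$. The curve released there is transversal until slightly after a time $t_*>b$, where $f_1(X)$ crosses level one with positive derivative, and

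$$(7/25)^2\le f_1(X(t))<1\quad(0<t<t_*),\qquad -X(t_*)\in\operatorname{int}Z. \tag{15}$$

*One flight of the algorithm.* By holding the lid fixed after iteration $k$, we may assume that (14) holds for all $j$. Call an index $j$ *good* if $v_j=\mathbf 0$ and one of $\pm x_j/\mathcal U_j$ lies in $Z$.

We claim that for small enough $\delta$, every good $j$ with $h\le\delta\,\mathcal U_j$ is followed by a good $j'>j$ such that the phase does not end in between and $f(x_i)\ge\mathcal U_j/20$ for $j\le i\le j'$.

Suppose not, and take a sequence of counterexamples with $\delta\to0$. The iteration and (14) are invariant under a common scaling of $x,v,h,\mathcal U$, and under a change of sign of $x$ and $v$. So we may renumber the good index as zero and assume that $\mathcal U_0=1$, that $h\le\delta$, and that the initial points converge to a point of $Z$. The limit point has $f_1\le1$, because iterates never lie above the lid. Let $X$ be the curve released there.

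Consider the free iterates from the same initial points. Since $h\to0$ and $\varepsilon\to1$, relations (2), (3) and (11) show that their interpolants are $o(1)$-curves on any bounded interval. By Proposition 7(a) they converge to $X$ in $C^1$ until slightly after $t_*$. Also $1\ge\mathcal U_i\ge1-\delta i\sqrt h$, so the lids tend to one uniformly over these times.

For $i\sqrt h\le b/2$, and far enough along the sequence, we have $E_i=(-h,-h)$ and the move reduces $f$ by $2(i+1)h$. These moves are accepted. On compact subintervals of $[b/2,t_*)$ the value $f_1(X)$ stays strictly below one, and just after $t_*$ it exceeds one. Hence the first rejection occurs at an index $i_*$ with $i_*\sqrt h\to t_*$.

Since $v_{i_*}/\sqrt h\to\dot X(t_*)\ne\mathbf 0$, this rejection does not end the phase. By (15), the index $i_*+1$ is eventually good. As $(7/25)^2>1/20$, we also have $f(x_i)\ge1/20$ up to that index. This contradiction proves the claim.

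Finally, $u(5,4)=(1,9)$ and $1/\sqrt{10}$ is interior to $I$, so the index $0$ is good when $\delta$ is small. Apply the claim repeatedly until the index $k$ is reached. Since $\mathcal U_j\ge\mathcal U_k$ for $j\le k$, the theorem follows. □

Call iteration $k$ an *ascent* if $f(x_k+v_k+E_k)\ge f(x_k)$.

**Corollary 13.** *Let $f$, $x_0$ and $\delta$ be as in Theorem 12, and put $f_0=f(x_0)$. Let $h\le\delta f_0/2$ and $0<\tau\le\delta\sqrt{hf_0/2}$. Suppose the lid is lowered only at ascents, and by at most $\tau$ each time.*

*(a) More than $f_0/(2\tau)$ ascents occur before any iterate with $f(x_k)<f_0/40$.*

*(b) If the reductions total at most $f_0/2$, then the phase never ends, and $f_0/40\le f(x_k)\le f_0$ for all $k$.*

**Proof.** The hypotheses of Theorem 12 hold for as long as $\mathcal U_k\ge f_0/2$. □

Step 3(b) of [14, Figure 1] asks only for a strict reduction of the lid, so it admits lids as in (b). For such a lid the global phase is never called, and none of the three alternatives in [14, Theorem 9] holds. That theorem therefore needs a quantitative rule, such as the one in [14, Section 4].

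## 7 Friction

The pattern move in [14, Section 5] multiplies the velocity by a positive integer $\theta$. Taking $\theta<1$ instead, and allowing the iterates to leave the grid, gives viscous damping:

$$x_{k+1}=x_k+v_k+E_k,\qquad v_{k+1}=\theta(v_k+E_k),\qquad v_0=\mathbf 0. \tag{16}$$

**Theorem 14.** *There are absolute constants $\delta,\kappa>0$ with the following property. For all $\varepsilon,\theta\in[1-\delta,1)$ and $h>0$ there is a starting point from which the iterates (16) for $f_\varepsilon$ satisfy*

$$\|x_k\|\ge\frac{\kappa h}{(1-\theta)^2}\quad\text{for all }k.$$

**Proof.** Again $u$ and all curves refer to the parameter value $1$, now with friction $\gamma=1$. Put $y=u(X)/2$. Let $K_0\subset\Pi$ be the compact set of states with $y=(0,r)$ and $\dot y=(p,m)$, where

$$r\ge\tfrac14,\qquad m\ge0,\qquad \tfrac12\le r+m\le1,\qquad \tfrac12\le p\le1. \tag{17}$$

The $0$-curve from such a state begins with

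$$y_1=p(1-e^{-t}),\qquad y_2=r+(m+1)(1-e^{-t})-t .$$

The concave function $y_2$ has one positive zero $t$, where its derivative is $-c$ with $c=1-(m+1)e^{-t}\in(0,1)$. With $a=r+m$ we have $t=a+c$. Therefore

$$(1-c)e^c=(1+m)e^{-a}\le\big(a+\tfrac34\big)e^{-a}\le\tfrac54e^{-1/2}<\tfrac12e^{1/2}.$$

Since $(1-c)e^c$ decreases on $(0,1)$, it follows that $c>1/2$ and $t>1$.

After applying $Q$, the new state has

$$(r',m',p')=\big(p(1-e^{-t}),\ pe^{-t},\ c\big).$$

It satisfies (17), and all the inequalities are strict except possibly those for $r'+m'=p$. After two or more quarter turns they are all strict. So four quarter turns carry $K_0$ into its relative interior $O$, transversally and without meeting the origin.

Let $\hat x$ be the point with $y=(1/2,\,1/e)$. Released from rest at $\hat x$, the curve reaches $y_2=0$ at time one. After applying $Q$, its state has $(r,m,p)=(1/2,\,0,\,1-1/e)$, which lies in $K_0$. Three more quarter turns bring it to $O$. Proposition 7(b), applied to $K=K_0\cup\{(\hat x,\mathbf 0)\}$, now gives constants $\delta_0,\kappa_0,S$.

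Put $s=\log(1/\theta)$. By homogeneity it suffices to treat $h=s(1-\theta)$, and we take $x_0=\hat x$. Let $X$ start from rest at $\hat x$ and solve $\ddot X+\dot X=E_k/h$ for $ks<t<(k+1)s$. Then $\|\dot X\|\le1$, and induction using (16) gives

$$v_k=\theta s\,\dot X(ks),\qquad x_k+\frac{v_k}{1-\theta}=X(ks)+\dot X(ks).$$

As $\theta s/(1-\theta)=1+O(s)$, the points $x_k$ and $z_{k,i}$ lie within $O(s)$ of $X(t)$ for $ks\le t\le(k+1)s$, uniformly in $k$.

On any time interval of length $S$ that begins in a state of $K$, the curve $X$ is bounded by an absolute constant. By (2), it is a $\delta_0$-curve on that interval once $\varepsilon$ and $\theta$ are close enough to one. Repeated use of Proposition 7(b) gives $\|X(t)\|\ge\kappa_0$ for all $t\geq 0$.

For $\theta$ close to one we conclude that $\|x_k\|\ge\kappa_0/2$, while $h/(1-\theta)^2\le2$. The result holds with $\kappa=\kappa_0/4$. □

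On the time scale $t=k\sqrt h$ of the rolling ball, a friction coefficient $\gamma>0$ corresponds to $\theta=1-\gamma\sqrt h$. For every such $\gamma$ and all sufficiently small $h$, Theorem 14 gives iterates which remain at distance at least $\kappa/\gamma^2$ from the minimizer.

## 8 Conclusion

The undamped Hooke and Jeeves iteration reaches an $O(h)$ neighborhood of the minimizer of every strictly convex quadratic. Among norms in three or more dimensions, only the Euclidean ones keep it bounded on all grids. On the planar $\ell_1$ norm, almost any rotation of the grid allows it to escape at the greatest possible order of growth. For rotations just below $45^\circ$, neither a slowly sinking lid nor light friction repairs this. The lid of [14] therefore has to remove energy which the exploratory phase supplies.

Two questions remain. Theorem 11 classifies norms, and we have not determined which individual grids are unstable for a given norm. Theorem 5 confines the iterates to an $O(h)$ neighborhood, but does not decide whether they come to rest there.
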